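# The $k$-Cover Time and the Optimal Trajectory Length for Learning a Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single trajectory of a Markov chain supplies $k$ independent transitions from every state after a delay called the $k$-cover time. Chan, Ding and Li (2021) showed that for reversible chains this time has order $t_{\rm cov}+k/\pi_\star$, and conjectured the same for all irreducible chains. We disprove the conjecture. On $n$ states, the worst-case ratio is $(1+o(1))\ln n/\ln\ln n$. We prove a replacement inequality that holds for every irreducible chain and is attained up to a universal constant. We then determine, with no logarithmic gap, the minimax trajectory length for learning a transition matrix at every row sparsity and confidence level. The rate predicted by the conjecture is correct for unrestricted matrices, but no estimator achieves it for sparse ones. The optimal learner needs no knowledge of the chain beyond its state space.

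## 1 Introduction

The transitions that follow successive visits to a state are i.i.d. This reduces learning from one trajectory to learning from independent samples, without any mixing assumption. The price of the reduction is the $k$-cover time $t^{(k)}$, the expected time until every state has been visited $k$ times. It is at least the cover time $t_{\rm cov}$, and at least $k/\pi_\star$, where $\pi_\star$ is the smallest stationary probability. Chan, Ding and Li [4] proved

$$t^{(k)}=O\big(t_{\rm cov}+k/\pi_\star\big)\tag{C}$$

for reversible chains. For general irreducible chains their bound has an extra factor $\ln n$. They left this case open and conjectured that (C) still holds. The case matters in reinforcement learning, where state-action chains are rarely reversible.

**Contribution.** We settle the conjecture and the learning problem behind it (see Table 1). Our starting point is the stopping-time sampling used by Lee, Ryu and Aggarwal [10], which we apply to whole windows of the trajectory as well as to single transitions.

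- Conjecture (C) is false. Its worst-case error is a factor $\Theta(\min\{k,\ln n/\ln\ln n\})$ (Theorem 3.4).
- Visiting each state $x$ at least $k_x$ times takes expected time $O(t_{\rm cov}+m\,t_{\rm hit}+\|(k_x/\pi_x)_x\|_m)$ for every integer $m\ge1$. The minimum over $m$ is attained by a directed cycle (Theorem 3.2).
- We find the minimax trajectory length for learning a transition matrix, up to universal constants in all parameters (Theorems 4.2 and 4.3).

| Work | Chains | $k$-cover time | Length for learning |
|---|---|---|---|
| Wolfer and Kontorovich [14] | ergodic | – | $\widetilde O\big(\frac1{\gamma_{\rm ps}\pi_\star}+\frac n{\pi_\star\varepsilon^2}\big)$ |
| Chan et al. [4] | reversible | $\Theta(t_{\rm cov}+k/\pi_\star)$ | $O\big(t_{\rm cov}+\frac n{\pi_\star\varepsilon^2}\big)$ |
| Chan et al. [4] | irreducible | $O((t_{\rm cov}+k/\pi_\star)\ln n)$ | $O\big((t_{\rm cov}+\frac n{\pi_\star\varepsilon^2})\ln n\big)$ |
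| This paper | irreducible | $O(t_{\rm cov}+\psi(t_{\rm hit}\ln n,k/\pi_\star))$, attained | $\Theta\big(t_{\rm cov}+\frac n{\pi_\star\varepsilon^2}\big)$ |

*Table 1. Bounds for a single trajectory on $n$ states. The last column is for learning every row of an unrestricted matrix to $\ell_1$ error $\varepsilon$ at constant confidence. Here $\gamma_{\rm ps}$ is the pseudo-spectral gap and $\psi(a,b)=b+a/\ln(e+a/b)$.*

### 1.1 Prior works

**Learning Markov chains.** Representing a chain by independent lists of successors goes back to Billingsley [2]. Wolfer and Kontorovich [14] found minimax rates for ergodic chains up to logarithmic factors. Chan et al. [4] introduced the $k$-cover time in this setting to handle all irreducible chains. Our learner stops by using the empirical error certificate of Cohen, Kontorovich and Wolfer [5].

**Cover and blanket times.** Winkler and Zuckerman [13] conjectured that blanket and cover times of undirected graphs are comparable. Ding, Lee and Peres [6] proved this for reversible chains, using an isomorphism theorem that requires reversibility. We use two other ideas from this literature. One is the monotone potential behind Aldous's concentration bounds [1]. The other is the comparison of visit counts through excursions, as in Kahn, Kim, Lovász and Vu [9].

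**Reinforcement learning from one trajectory.** Lee et al. [10] use stopping times to run generative-model methods on one trajectory of a weakly communicating MDP. Their sampling lemma relies on the bound of [4], and collects $k$ samples per state within $O((t_{\rm cov}+k/\pi_\star)\ln n\ln(1/\delta))$ steps. They do not study whether this cost is optimal.

### 1.2 Preliminaries and notations

**Chains.** Let $P$ be an irreducible transition matrix on $n\ge2$ states, with rows $P_x$ and stationary distribution $\pi$. Put $\pi_\star=\min_x\pi_x$. The trajectory is $X_0,X_1,\dots$, with $X_0$ arbitrary. Visits are counted from time $1$, and $N_x(t)$ is the number of visits to $x$ up to time $t$.

**Hitting and covering.** Let $\sigma_y=\min\{t\ge1:X_t=y\}$ and $t_{\rm hit}=\max_{x,y}\mathbb E_x\sigma_y$. For a vector $\mathbf k=(k_x)$ of integer *quotas*, define

$$\tau_{\mathbf k}=\min\{t\ge0:N_x(t)\ge k_x\ \ \forall x\},\qquad t^{(\mathbf k)}=\max_x\mathbb E_x\tau_{\mathbf k},\qquad \ell_x=k_x/\pi_x .$$

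Quotas are positive unless stated otherwise. We write $t^{(k)}$ when all quotas equal $k$, and $t_{\rm cov}=t^{(1)}$. Counting time $0$ would change $t^{(\mathbf k)}$ by at most one. Kac's formula $\mathbb E_x\sigma_x=1/\pi_x$ and Matthews's bound [11] give

$$n\le1/\pi_\star\le t_{\rm hit}\le t_{\rm cov}\le(1+\ln n)\,t_{\rm hit}.\tag{1}$$

**Restarting.** Suppose that from every initial state there is a stopping time $\zeta$ with $\mathbb E\zeta\le b$ and $\mathbb P(\tau_{\mathbf k}>\zeta)\le q<1$. The strong Markov property gives $t^{(\mathbf k)}\le b+q\,t^{(\mathbf k)}$, so

$$t^{(\mathbf k)}\le b/(1-q).\tag{2}$$

**The function $\psi$.** The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. For $a\ge0$ and $b>0$, let

$$\psi(a,b)=b+\frac{a}{\ln(e+a/b)} .$$

This function increases in both arguments and is homogeneous of degree one. Thus changing either argument by a constant factor changes $\psi$ by at most a constant factor. For $h,b>0$ and $M\ge1$, Appendix B.1 shows

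$$\min_{j=1,2,\dots}\big(jh+M^{1/j}b\big)\asymp h+\psi(h\ln M,\,b).\tag{3}$$

## 2 Independent Pieces of a Single Trajectory

We cut the trajectory into i.i.d. pieces in several ways. All results in this section hold for every initial state.

### 2.1 Successors and windows

**Fact 1** ([2]; see also [4, 10]). *Let $Y_{x,i}$ be the state that follows the $i$-th visit to $x$. The variables $Y_{x,i}$ are mutually independent, and $Y_{x,i}\sim P_x$.*

Fix an integer $W\ge1$. A *window* of $x$ consists of $W$ consecutive times beginning with a visit to $x$. The first window opens at the first visit to $x$. Each later window opens at the first visit after the previous one has closed.

**Lemma 2.1.** *The first $m$ windows of $x$ contain fewer than $k_x$ visits to $x$ with probability at most $(\ell_x/W)^m/m!$.*

The factorial is what produces $\ln\ln n$ below.

### 2.2 Completing windows at all states

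Covering the chain $m$ times, with a pause of $W$ steps after each cover, completes $m$ windows at every state. This costs $m(t_{\rm cov}+W)$. The next two lemmas replace $m\,t_{\rm cov}$ by $t_{\rm cov}+m\,t_{\rm hit}$.

**Lemma 2.2.** *For all quotas $\mathbf k$ and all $u\ge0$,*
$$\mathbb P\big(\tau_{\mathbf k}\ge 9t^{(\mathbf k)}+6u\,t_{\rm hit}\big)\le e^{-u}.$$

**Lemma 2.3.** *Let $m\ge1$ and $V=\max\{W,\lceil6t_{\rm hit}\rceil\}$. There is a stopping time $\zeta$ with $\mathbb E\zeta\le35t_{\rm cov}+16mV$ such that, with probability at least $3/4$, every state has completed $m$ windows by time $\zeta$.*

### 2.3 States with overlapping rows

When two rows overlap, many visits to one state force many visits to the other. Let $\omega(x,z)=\sum_y\min\{P(x,y),P(z,y)\}$.

**Lemma 2.4.** *Let $x\ne z$ and $u>0$. With probability at least $1-\exp(-u\pi_\star\omega(x,z)/16)$, state $x$ is visited more than $u\pi_x$ times before the $(\lceil2u\pi_z\rceil+1)$-th visit to $z$.*

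## 3 The $k$-Cover Time

### 3.1 Framework overview

The upper bound combines Lemmas 2.1 and 2.3. The lower bound comes from the *lazy directed cycle* on $\mathbb Z_n$, which moves from $x$ to $x+1$ with probability $p\in(0,1]$ and otherwise stays put. Its stationary distribution is uniform.

**Proposition 3.1.** *On the lazy directed cycle, $n/(2p)\le t_{\rm cov}\le n/p$ and*
$$t^{(\mathbf k)}\ge\frac np\,\mathbb E\max_xB_x,$$
*where the $B_x\sim{\rm Bin}(k_x-1,p)$ are independent.*

One lap covers the cycle, but each departure from a state whose quota is unmet costs another full lap. For $p=1/k$, both terms of (C) have order $nk$. For large $k$, the number of laps behaves like the maximum load of $n$ balls in $n$ bins, which has order $\ln n/\ln\ln n$ [7, 12].

### 3.2 Optimal bounds for irreducible chains

**Theorem 3.2.** *For an irreducible chain and quotas $\mathbf k$, let*
$$U=\min_{m=1,2,\dots}\big(t_{\rm cov}+m\,t_{\rm hit}+\|\ell\|_m\big).$$

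*(a) We always have $t^{(\mathbf k)}\le350\,U$.*

*(b) On the lazy directed cycle, for every $n$, every $p$ and all quotas $k_x\ge1+\ln n$, we have $t^{(\mathbf k)}\ge U/40$.*

For equal quotas, $\|\ell\|_m\le n^{1/m}k/\pi_\star$. Applying (3) and Lemma 2.2 gives the following.

**Corollary 3.3.** *Every irreducible chain satisfies*
$$t^{(k)}\lesssim t_{\rm cov}+\frac k{\pi_\star}+\frac{t_{\rm hit}\ln n}{\ln\!\big(e+\pi_\star t_{\rm hit}\ln n/k\big)} .$$
*With $t_{\rm hit}\ln(1/\delta)$ added, the bound holds for the random $k$-cover time with probability at least $1-\delta$.*

The corollary applies to the recurrent state-action chain of a weakly communicating MDP under a fully supported behavior policy. It therefore sharpens the sampling lemma of [10].

We next measure how far (C) is from the truth. Let $R(n,k)$ be the supremum of $t^{(k)}/(t_{\rm cov}+k/\pi_\star)$ over irreducible chains on $n$ states.

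**Theorem 3.4.** *For all $n\ge16$ and $k\ge1$,*
$$R(n,k)\asymp\min\Big\{k,\frac{\ln n}{\ln\ln n}\Big\}.$$
*Moreover, $\sup_kR(n,k)=(1+o(1))\ln n/\ln\ln n$ as $n\to\infty$. In particular, (C) is false.*

## 4 Learning the Transition Matrix

An estimate $\widehat P$ is *$\varepsilon$-accurate* if $\max_x\|\widehat P_x-P_x\|_1\le\varepsilon$.

### 4.1 Framework overview

Waiting for $n/\varepsilon^2$ samples from every row can incur the loss in Theorem 3.4. Our learner instead lets each row decide when it has enough samples.

> **Algorithm 1.** FREEZE$(\varepsilon,\delta)$
>
> 1. Set $r_0=\lceil32\varepsilon^{-2}\ln(4n^2/\delta)\rceil$ and watch the trajectory.
> 2. Whenever an unfrozen state $x$ reaches $r\in\{r_0,2r_0,4r_0,\dots\}$ recorded successors, compute their empirical distribution $\hat p$ and the certificate $\Phi=\sum_y\sqrt{\hat p(y)/r}$.
> 3. If $\Phi\le\varepsilon/4$, set $\widehat P_x=\hat p$ and freeze $x$.
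> 4. Stop when all states are frozen, and output $\widehat P$.

The number of samples that row $x$ needs is governed by its *effective support*

$$s_x=\Big(\sum_y\sqrt{P(x,y)}\Big)^2,$$

which lies between $1$ and the number of nonzero entries of the row. The key observation is that rows with large effective support must overlap. By Lemma 2.4, it suffices to meet large quotas at a few representatives.

**Proposition 4.1.** *Let $K\ge1$, $s\ge\max\{n^{3/4},\max_xs_x\}$ and $k_x=\lceil K\max\{s_x,n^{3/4}\}\rceil$. There are quotas $\mathbf k'$, with $\ell'_x=k'_x/\pi_x$, such that*
$$t^{(\mathbf k)}\le2t^{(\mathbf k')},\qquad\|\ell'\|_4\lesssim Kn/\pi_\star,\qquad\|\ell'\|_\infty\lesssim Ks/\pi_\star .$$

### 4.2 Optimal sample complexity without prior knowledge

**Theorem 4.2.** *Let $P$ be irreducible, let $\varepsilon,\delta\in(0,1)$, and let $\max_xs_x\le s\le n$. With probability at least $1-\delta$, FREEZE$(\varepsilon,\delta)$ returns an $\varepsilon$-accurate estimate after*
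$$O\bigg(t_{\rm cov}+t_{\rm hit}\ln\frac1\delta+\psi\Big(t_{\rm hit}\ln\frac ns,\ \frac{s+\ln(n/\delta)}{\pi_\star\varepsilon^2}\Big)\bigg)$$
*steps.*

Every term is necessary. Consider the irreducible chains on $n$ states with at most $s$ nonzero entries per row, $\pi_\star\ge\pi_0$, $t_{\rm hit}\le H$ and $t_{\rm cov}\le T$. Let $t^\star$ be the least $t$ for which some estimator based on $X_0,\dots,X_t$ is $\varepsilon$-accurate with probability at least $1-\delta$, for every such chain and every initial state.

**Theorem 4.3.** *There is a universal $c_0>0$ with the following property. Suppose $\varepsilon,\delta\in(0,c_0]$, $n\ge6$, $3\le s\le n$, and*
$$1/\pi_0\ge8n,\qquad H\ge4/\pi_0,\qquad H\le T\le(1+\ln n)H.$$
*Put $L=(s+\ln(n/\delta))/(\pi_0\varepsilon^2)$. Then*
$$t^\star\asymp T+H\ln\frac1\delta+L+\frac{H\ln(n/s)}{\ln\!\big(e+H\ln(n/s)/L\big)} .$$

By (1), the ranges of $\pi_0,H,T$ cover all possible values up to constant factors. For unrestricted matrices, $s=n$ and the last term vanishes:

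$$t^\star\asymp T+H\ln\frac1\delta+\frac{n+\ln(1/\delta)}{\pi_0\varepsilon^2}.$$

In contrast, take $s\le\sqrt n$, $T=H=L$ and constant $\delta$. Then $t^\star\asymp(T+L)\ln n/\ln\ln n$. For sparse matrices, the failure of (C) therefore affects every estimator.

## 5 Conclusion

Without reversibility, the $k$-cover time can exceed $t_{\rm cov}+k/\pi_\star$ by a factor $(1+o(1))\ln n/\ln\ln n$, and by no more. For learning, the corresponding excess depends on $n/s$ and disappears for unrestricted matrices. Our bounds are optimal in the stated parameters, but they do not give a two-sided formula for each individual chain. Finding such a formula, and the exact rates for identity and closeness testing, are natural next steps.

## A Omitted proofs in Section 2

### A.1 Proof of Lemma 2.1

Let $Z_j$ be the number of visits to $x$ in its $j$-th window. By the strong Markov property, the $Z_j$ are i.i.d.

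For an integer $i\ge1$, the event $Z_1\le i$ says that $i$ returns to $x$ take at least $W$ steps. These returns have expected total duration $i/\pi_x$. Markov's inequality, together with $Z_1\ge1$, gives

$$\mathbb P(Z_1\le u)\le\frac u{\pi_xW}\qquad\text{for all real }u\ge0.$$

So $Z_j/(\pi_xW)$ stochastically dominates a uniform variable on $[0,1]$. A sum of $m$ independent uniform variables is below $v$ with probability at most $v^m/m!$, the volume of the corresponding simplex. Take $v=\ell_x/W$. ∎

### A.2 Proof of Lemma 2.2

Write $h=t_{\rm hit}$. For nonnegative quotas $\mathbf q$, the quantity $t^{(\mathbf q)}$ is monotone in $\mathbf q$ and has two further properties.

1. For every $y$, $t^{(\mathbf q)}\le\mathbb E_y\tau_{\mathbf q}+h$, since we can first wait to reach $y$.
2. Raising one quota by one raises $t^{(\mathbf q)}$ by at most $h$, since we can wait for one more visit at the end.

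Let $\mathbf q_t=(\mathbf k-N(t))_+$ be the remaining quotas, and let $G_t=t^{(\mathbf q_t)}$. The process $G_t$ is nonincreasing, falls by at most $h$ per step, and reaches $0$ at time $\tau_{\mathbf k}$.

Call the set of times with $(j-1)h<G_t\le jh$ *stage $j$*. There are at most $J=\lceil t^{(\mathbf k)}/h\rceil\le2t^{(\mathbf k)}/h$ stages. Suppose $t$ is in stage $j$, and let $t'$ be the first time after that stage. Then $G_{t'}>(j-2)h$. By the strong Markov property and property 1,

$$\mathbb E[t'-t\mid\mathcal F_t]=\mathbb E_{X_t}\tau_{\mathbf q_t}-\mathbb E\big[\mathbb E_{X_{t'}}\tau_{\mathbf q_{t'}}\mid\mathcal F_t\big]\le jh-(j-3)h=3h .$$

We now use Kac's moment argument. If $D$ is the duration of a stage, then $D^r$ is at most $r!$ times the number of tuples $t_1\le\dots\le t_r$ in the stage. Summing successively over $t_r,\dots,t_1$ gives $\mathbb ED^r\le r!(3h)^r$, conditionally on the history at the start of the stage. The conditional expectation of $e^{D/(6h)}$ is therefore at most $2$. Multiplying over stages,

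$$\mathbb Ee^{\tau_{\mathbf k}/(6h)}\le2^J\le e^{3t^{(\mathbf k)}/(2h)}.$$

Markov's inequality completes the proof. ∎

### A.3 Proof of Lemma 2.3

Set $\zeta_0=0$ and $\zeta_i=\min\{t\ge\zeta_{i-1}+V:X_t=X_0\}$. The blocks $(X_t)_{\zeta_{i-1}<t\le\zeta_i}$ are i.i.d. Each has length at least $V$ and mean length at most $V+t_{\rm hit}\le7V/6$.

Let $b=\lceil10m+30t_{\rm cov}/V\rceil$ and $\zeta=\zeta_{b+2m}$. Then

$$\mathbb E\zeta\le(13m+30t_{\rm cov}/V)\cdot7V/6\le35t_{\rm cov}+16mV.$$

Any fixed $b$ blocks jointly miss some state with the same probability as the first $b$ blocks do. Since $bV\ge9t_{\rm cov}+6t_{\rm hit}(b-9t_{\rm cov}/V)$, Lemma 2.2 bounds this probability by $e^{-b+9t_{\rm cov}/V}$.

If some state appears in at most $2m$ of the first $b+2m$ blocks, then some $b$ of these blocks jointly miss it. A union bound over sets of blocks shows that this has probability at most

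$$2^{b+2m}e^{-b+9t_{\rm cov}/V}\le4^me^{-0.3b+9t_{\rm cov}/V}\le(4e^{-3})^m<1/4.$$

Otherwise, every state $x$ appears in at least $2m$ blocks. By induction on $j\le m$, its $j$-th window opens by the end of the $(2j-1)$-th block containing $x$. It closes by the end of the $2j$-th such block, because that block has length at least $W$. ∎

### A.4 Proof of Lemma 2.4

Let $\alpha=\mathbb P_z(\sigma_x<\sigma_z)$ and $\beta=\mathbb P_x(\sigma_z<\sigma_x)$. The numbers $Z_1,Z_2,\dots$ of visits to $x$ between successive visits to $z$ are i.i.d. Each is nonzero with probability $\alpha$, and is then geometric with parameter $\beta$. Hence

$$\mathbb EZ_1=\alpha/\beta=\pi_x/\pi_z,\qquad\mathbb EZ_1^2\le2\alpha/\beta^2 .$$

Let $f(y)$ be the probability, starting at $y$ and counting time $0$, of reaching $x$ before $z$. Then

$$\alpha+\beta=\sum_y\big[P(z,y)f(y)+P(x,y)(1-f(y))\big]\ge\omega(x,z).$$

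It follows that $\pi_z\alpha=\pi_x\beta\ge\pi_\star\max\{\alpha,\beta\}\ge\pi_\star\omega(x,z)/2$.

Put $r=\lceil2u\pi_z\rceil$, so that $u\pi_x\le r\,\mathbb EZ_1/2$. Chernoff's method, with $e^{-v}\le1-v+v^2/2$ for $v\ge0$, gives

$$\mathbb P\Big(\sum_{i\le r}Z_i\le u\pi_x\Big)\le\exp\Big(-\frac{r(\mathbb EZ_1)^2}{8\,\mathbb EZ_1^2}\Big)\le e^{-r\alpha/16}\le e^{-u\pi_\star\omega(x,z)/16}.\qquad∎$$

## B Omitted proofs in Section 3

### B.1 Two elementary estimates

**Proof of (3).** Put $a=h\ln M$ and $\Lambda=\ln(e+a/b)$. For the upper bound, take $j=\lfloor2\ln M/\Lambda\rfloor+1$. Then $jh\le h+2a/\Lambda$. Since $\ln y\le\sqrt y$,

$$M^{1/j}b\le b\sqrt{e+a/b}\le(eb+a)/\Lambda\le e\,\psi(a,b).$$

For the lower bound, every $j$ satisfies $jh\ge h$ and $M^{1/j}b\ge b$. If $j\ge\ln M/\Lambda$, then $jh\ge a/\Lambda$. Otherwise $M^{1/j}b\ge e^\Lambda b\ge a/\Lambda$. ∎

**Lemma B.1.** *Let $1\le j\le k$ be integers. If $kp\ge j$, then $\mathbb P({\rm Bin}(k,p)\ge j)\ge1/2$. If $kp<j$, this probability is at least $(kp/(4j))^j$.*

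*Proof.* The first claim holds because the median is at least $\lfloor kp\rfloor$ [8]. For the second, form $j$ disjoint groups of $\lfloor k/j\rfloor\ge k/(2j)$ trials. Independently, each group contains a success with probability at least $1-e^{-kp/(2j)}\ge kp/(4j)$. ∎

### B.2 Proof of Proposition 3.1

Let $B_x$ count the forward moves among the first $k_x-1$ successors of $x$. By Fact 1, these are independent binomial variables. Let $d_x\in\{0,\dots,n-1\}$ be the forward distance from $X_1$ to $x$.

The $k_x$-th visit to $x$ occurs when exactly $d_x+nB_x$ forward moves have been made since time $1$. Each step is independently a forward move with probability $p$. Wald's identity therefore gives

$$p\,\mathbb E(\tau_{\mathbf k}-1)=\mathbb E\max_x(d_x+nB_x).$$

This proves the second claim. Setting all $k_x=1$ gives $t_{\rm cov}=1+(n-1)/p$, which proves the first. ∎

### B.3 Proof of Theorem 3.2

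**(a)** Fix $m$ and set $W=\lceil4e\|\ell\|_m/m\rceil$. By Lemma 2.1 and $m!\ge(m/e)^m$, the probability that some state misses its quota in its first $m$ windows is at most

$$\sum_x\frac{(\ell_x/W)^m}{m!}\le\Big(\frac{e\|\ell\|_m}{mW}\Big)^m\le\frac14 .$$

So the stopping time of Lemma 2.3 satisfies $\mathbb P(\tau_{\mathbf k}>\zeta)\le1/2$. Also $mV\le4e\|\ell\|_m+7m\,t_{\rm hit}$. By (2),

$$t^{(\mathbf k)}\le70t_{\rm cov}+224\,m\,t_{\rm hit}+348\|\ell\|_m .$$

**(b)** Let $\lambda_x=(k_x-1)p$. Since $k_x\ge2$, we have $\ell_x\le2(n/p)\lambda_x$. Let $j$ be the largest positive integer with $\|\lambda\|_j\ge4j$, and let $j=0$ if there is none.

We claim that $\mathbb P(\max_xB_x\ge j)\ge1/2$. This is trivial for $j=0$, and it follows from Lemma B.1 if some $\lambda_x\ge j$. In the remaining case $4j\le n^{1/j}j$, so $j\le\ln n\le k_x-1$ for all $x$. Lemma B.1 then gives

$$\sum_x\mathbb P(B_x\ge j)\ge\big(\|\lambda\|_j/(4j)\big)^j\ge1,$$

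and the claim follows by independence.

Set $m=j+1$. Proposition 3.1 and $t^{(\mathbf k)}\ge t_{\rm cov}$ give

$$t^{(\mathbf k)}\ge\frac n{2p}\max\{1,j\}\ge\frac{mn}{4p}.$$

By the choice of $j$, $\|\lambda\|_m<4m$. Hence $U\le(n/p)(1+m+8m)\le10mn/p$. ∎

### B.4 Proof of Theorem 3.4

**Upper bounds.** Covering $k$ times in succession shows $R(n,k)\le k$.

Next let $W=\lceil k/\pi_\star\rceil$, and let $m$ be the least integer with $(m-1)!\ge n$. Run $m$ rounds, each consisting of a cover followed by $W$ further steps. The expected duration is at most $m(t_{\rm cov}+W)$, and every state completes $m$ windows. By Lemma 2.1, some quota is unmet with probability at most $n/m!\le1/m$. Using (2) and $t_{\rm cov}\ge n$,

$$R(n,k)\le\frac{m}{1-1/m}\Big(1+\frac1n\Big)=(1+o(1))\frac{\ln n}{\ln\ln n},$$

uniformly in $k$.

**Lower bound for each $k$.** We always have $R(n,k)\ge1/2$. For $k\ge2$, take the cycle with $p=1/k$, so that $t_{\rm cov}+k/\pi_\star\le2nk$.

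Let $1\le j\le k-1$ satisfy $(8j)^j\le n$. Since $(k-1)p\ge1/2$, Lemma B.1 gives $\mathbb P(B_x\ge j)\ge1/n$. Hence $t^{(k)}\ge jnk/2$ and $R(n,k)\ge j/4$. Taking the largest such $j$, when one exists, proves the stated order.

**The leading constant.** For large $n$, take

$$k=\lceil\ln n\rceil+1,\qquad (k-1)p=\frac1{\ln\ln n},\qquad j=\Big\lfloor\frac{\ln n}{\ln(4\ln n)}\Big\rfloor-1 .$$

Lemma B.1 gives $\mathbb P(B_x\ge j)\ge(4\ln n)^{-j}\ge(4\ln n)/n$. Hence $t^{(k)}\ge(1-n^{-4})\,jn/p$. On the other hand,

$$t_{\rm cov}+k/\pi_\star\le(1+kp)\,n/p=(1+o(1))\,n/p.$$

Since $j=(1+o(1))\ln n/\ln\ln n$, the result follows. ∎

## C Omitted proofs in Section 4

### C.1 Proof of Proposition 4.1

**Choosing representatives.** Call $x$ *heavy* if $s_x>n^{3/4}$. For $j\ge1$, let $\mathcal X_j$ be the set of heavy states with $2^{-j}<s_x/n\le2^{1-j}$. If $\mathcal X_j$ is nonempty, then

$$n/s<2^j<2n^{1/4}.\tag{4}$$

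Write $\rho(x,z)=\sum_y\sqrt{P(x,y)P(z,y)}$. Let $\mathcal Z_j$ be a maximal subset of $\mathcal X_j$ whose distinct elements satisfy $\rho<2^{-j-1}$. With $q=|\mathcal Z_j|$, the Cauchy–Schwarz inequality gives

$$q^22^{-j}\le\frac1n\Big(\sum_{z\in\mathcal Z_j}\sqrt{s_z}\Big)^2\le\sum_y\Big(\sum_{z\in\mathcal Z_j}\sqrt{P(z,y)}\Big)^2\le q+q^22^{-j-1}.$$

Thus $|\mathcal Z_j|\le2^{j+1}$.

By maximality, each $x\in\mathcal X_j\setminus\mathcal Z_j$ has a representative $z\in\mathcal Z_j$ with $\rho(x,z)\ge2^{-j-1}$. Writing each product as a minimum times a maximum, Cauchy–Schwarz gives $\rho^2\le2\omega$. Therefore $\omega(x,z)\ge2^{-2j-3}$.

**The new quotas.** Put $u_j=2^{12}Kn2^{-j}/\pi_\star$ and define

$$k'_x=\begin{cases}\lceil2u_j\pi_x\rceil+1,&x\in\mathcal Z_j,\\ 1,&x\text{ heavy and in no }\mathcal Z_j,\\ k_x,&x\text{ not heavy.}\end{cases}$$

For $x\in\mathcal X_j$ we have $u_j\pi_x\ge Ks_x$. So at time $\tau_{\mathbf k'}$, all representatives and all non-heavy states have met their original quotas. By Lemma 2.4 and (4), any other state $x\in\mathcal X_j$ has failed to do so with probability at most

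$$\exp(-32Kn2^{-3j})\le\exp(-4n^{1/4})\le1/(2n).$$

A union bound and (2) give $t^{(\mathbf k)}\le2t^{(\mathbf k')}$.

**Norm bounds.** For $z\in\mathcal Z_j$ we have $\ell'_z\le4u_j$. Every other state has $\ell'_x\le2Kn^{3/4}/\pi_\star$. Together with (4), this bounds $\|\ell'\|_\infty$. Finally,

$$\|\ell'\|_4^4\le n\Big(\frac{2Kn^{3/4}}{\pi_\star}\Big)^4+\sum_{j\ge1}2^{j+1}(4u_j)^4\lesssim\Big(\frac{Kn}{\pi_\star}\Big)^4.\qquad∎$$

### C.2 Proof of Theorem 4.2

**Accuracy.** Fix $x$ and a checkpoint $r$, and compute $\hat p$ and $\Phi$ from the i.i.d. successors $Y_{x,1},\dots,Y_{x,r}$. Symmetrizing each coordinate, as in [5], gives $\mathbb E\|\hat p-P_x\|_1\le2\mathbb E\Phi$. Jensen's inequality gives $\mathbb E\Phi\le\sqrt{s_x/r}$.

Changing one sample changes $\|\hat p-P_x\|_1$ by at most $2/r$ and $\Phi$ by at most $1/r$. By McDiarmid's inequality, each of the following events has probability at most $e^{-r\varepsilon^2/32}\le\delta/(4n^2)$:

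- $\|\hat p-P_x\|_1>2\Phi+\varepsilon/2$;
- $\Phi>\varepsilon/4$, provided that $r\ge64s_x/\varepsilon^2$.

We always have $\Phi\le\sqrt{n/r}$, so each row freezes within its first $n$ checkpoints. Take a union bound over rows and these checkpoints. With probability at least $1-\delta/2$, the output is $\varepsilon$-accurate and each row $x$ freezes within

$$k_x=\max\{r_0,\lceil128s_x/\varepsilon^2\rceil\}\lesssim\big(s_x+\ln(n/\delta)\big)/\varepsilon^2$$

samples. On this event, the algorithm stops by time $\tau_{\mathbf k}+1$.

**Duration.** By Lemma 2.2 with $u=\ln(2/\delta)$, it remains to bound $t^{(\mathbf k)}$. Let $L=(s+\ln(n/\delta))/(\pi_\star\varepsilon^2)$. Corollary 3.3 gives

$$t^{(\mathbf k)}\lesssim t_{\rm cov}+\psi(t_{\rm hit}\ln n,L).$$

This suffices if $s\le n^{3/4}$, because then $\ln n\le4\ln(n/s)$. It also suffices if $\delta\le1/n$, because then $\psi(t_{\rm hit}\ln n,L)\le L+t_{\rm hit}\ln(1/\delta)$.

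In the remaining case, $\ln(n/\delta)\lesssim n^{3/4}$. So $\mathbf k$ is dominated by the quotas of Proposition 4.1 for some $K\asymp\varepsilon^{-2}$. For every integer $j\ge1$,

$$\|\ell'\|_{4j}\le\|\ell'\|_4^{1/j}\|\ell'\|_\infty^{1-1/j}\lesssim(n/s)^{1/j}L .$$

Apply Theorem 3.2(a) to $\mathbf k'$ with $m=4j$, and minimize over $j$ using (3). This gives $t^{(\mathbf k)}\lesssim t_{\rm cov}+\psi(t_{\rm hit}\ln(n/s),L)$. ∎

### C.3 Proof of Theorem 4.3

The upper bound follows from Theorem 4.2. The lower bound uses the standard lower bound for learning a distribution, which comes from a packing prior and a two-point prior.

**Fact 2** (see [3]). *There is a universal $c>0$ such that the following holds for $d\ge2$, $\varepsilon',\delta'\in(0,c]$ and $k\le c(d+\ln(1/\delta'))/\varepsilon'^2$. Under some prior on distributions over $d$ symbols, every estimator using $k$ i.i.d. samples has $\ell_1$ error above $\varepsilon'$ with probability at least $\delta'$.*

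**Step 1: the construction.** Put $\theta=4n\pi_0$ and $p=2/(\pi_0H)$. Both are at most $1/2$, and $\theta p=8n/H$.

Split the states into $M=\lfloor n/s\rfloor$ cells, with sizes between $s$ and $2s-1$. Each cell consists of a *gate* and a directed path through its other states. The transitions in cell $i$ are as follows.

- The chain moves deterministically along the path.
- From the last path state, it moves to the gate with probability $\theta$, and otherwise to the first path state.
- From the gate, it *leaves* with probability $p$, moving to the first path state of cell $i+1$ (cyclically). Otherwise it moves to one of the first $s-1$ path states of its own cell, drawn from an unknown distribution $q_i$.

We may also make cells $2,4,\dots,2M'$ *optional*, where $2M'\le M$. On leaving the preceding cell, a fair coin then decides whether the optional cell is skipped. We use this variant only with $s=3$ and with every $q_i$ a point mass. In both variants, each row has at most $s$ nonzero entries.

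Start at the first path state of cell $1$. A *lap* is one passage around the cells. Laps are i.i.d.

**Step 2: the chains belong to the class.** A stay in a cell, or the remainder of one, has mean length at most $2s/(\theta p)$. So a lap, or the remainder of one, has mean length at most $2n/(\theta p)=H/4$.

Each gate is visited at least $1/(2p)$ times per lap on average. Its stationary probability is therefore at least $2/(pH)=\pi_0$. If the last path state of a cell has stationary probability $v$, then the gate has $\theta v$, and every path state has at least $(1-\theta)v\ge\theta v$. Thus $\pi_\star\ge\pi_0$.

A complete stay visits every state of its cell. Without optional cells, this gives $t_{\rm hit}\le t_{\rm cov}\le H/2$. With $M'\ge1$ optional cells, entering a given cell takes at most $2$ laps on average, and entering all of them takes at most $3+\log_2M'$. Adding the initial partial lap and using Wald's identity,

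$$t_{\rm hit}\le H,\qquad t_{\rm cov}\le H(1+\ln M').$$

**Step 3: laps are long.** Call the record of all random choices, other than the draws from the $q_i$, the *skeleton*. Its law does not depend on the $q_i$.

Within a stay, count the traversals of the whole path that begin either on entry or directly from the last path state. This count is determined by the skeleton. It is geometric with parameter $\theta p/(1-\theta+\theta p)\le2\theta p$.

The first $m\ge1$ laps include at least $mM/2$ stays in odd cells. Apply Markov's inequality to the number of successes among the first $\lfloor mM/(40\theta p)\rfloor$ geometric trials. With probability at least $0.9$, these stays contain more than $mM/(40\theta p)$ traversals. Call this event $E_m$. It is independent of the skipping coins.

Each traversal occupies at least $s-1$ time points, and $M(s-1)\ge n/3$. Hence on $E_m$, for every $t\le mH/960$, the observations $X_0,\dots,X_t$ lie within the first $m$ laps.

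**Step 4: the terms $T$ and $H\ln(1/\delta)$.** Use the construction with $s=3$ and

$$M'=\min\{\lfloor M/2\rfloor,\lfloor e^{T/H-1}\rfloor\}\ge1 .$$

Then $t_{\rm cov}\le T$ and $1+\ln M'\gtrsim T/H$. In each optional cell, choose $q_i$ independently and uniformly from the two point masses. The two resulting gate rows are at $\ell_1$ distance at least $1$.

Let $m=\lfloor\log_2(M'/(5\delta))\rfloor$. Some optional cell is skipped in all of the first $m$ laps with probability at least $1-e^{-5\delta}\ge2.5\delta$. On this event and $E_m$, a trajectory of length $t\le mH/960$ is independent of that cell's $q_i$, given the skeleton.

So every estimator fails with probability at least $0.9\cdot2.5\delta\cdot\frac12>\delta$. For small $c_0$, it follows that

$$t^\star\ge mH/960\gtrsim T+H\ln(1/\delta).\tag{5}$$

**Step 5: the remaining terms.** Use the given $s$ and no optional cells. Apply Fact 2 with $d=s-1$, $\varepsilon'=2\varepsilon$ and $\delta'=40\delta/\sqrt M$, taking $k$ as large as it allows. For small $c_0$,

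$$k\asymp\big(s+\ln(n/\delta)\big)/\varepsilon^2,\qquad Hkp=2k/\pi_0\asymp L .$$

Draw the $q_i$ independently from the prior of Fact 2. Since $p\le1/2$ is known, an $\varepsilon$-accurate estimate of $P$ determines every $q_i$ to error $2\varepsilon$.

Let $m\ge0$ be the largest integer with $\mathbb P({\rm Bin}(k,p)\ge m)\ge1/(2\sqrt M)$. We claim that $t^\star\ge mH/960$, and may assume $m\ge1$.

Call a cell *poor* if at least $m$ of the first $k$ choices at its gate are to leave. A poor cell produces at most $k$ draws from $q_i$ during the first $m$ laps. The number of poor cells is binomial with mean $\mu\ge\sqrt M/2$.

- If $\mu\ge1$, this number is at least $\lfloor\mu\rfloor\ge\sqrt M/4$ with probability at least $1/2$.
- If $\mu<1$, then $M<4$, and the number is at least $1\ge\sqrt M/4$ with probability at least $1-e^{-1/2}>0.39$.

So with probability at least $1/4$, the event $E_m$ holds and at least $\sqrt M/4$ cells are poor.

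Condition on such a skeleton, and reveal all draws made in the first $m$ laps. These determine $X_0,\dots,X_t$ for $t\le mH/960$. The cells have independent priors and independent samples, so the optimal probability of estimating all of them correctly is the product of the individual optimal probabilities. By Fact 2, the conditional failure probability is at least

$$1-(1-\delta')^{\sqrt M/4}\ge1-e^{-10\delta}\ge5\delta .$$

The overall failure probability is at least $5\delta/4>\delta$, which proves the claim.

It remains to bound $m$ from below. Put $j=m+1$.

- If $j>k$, then $jH\gtrsim H\ln n+Hkp\gtrsim\psi(H\ln(n/s),L)$.
- If $j\le k$, the maximality of $m$ and Lemma B.1 give $(kp/(4j))^j<M^{-1/2}$. Using $n/s\le2M$ and (3),
$$5jH\ge jH+(\sqrt M)^{1/j}Hkp\gtrsim\psi(H\ln(n/s),L).$$

By (5), $t^\star\gtrsim H$. Hence $t^\star\gtrsim(m+1)H\gtrsim\psi(H\ln(n/s),L)$. Combining this with (5) proves the theorem. ∎
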